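# Surrogate Objectives for Multi-Class Domain Adaptation: Guarantees, Lower Bounds, and Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Deng, Tang, Zhang, and Jia bound the target error of a multi-class classifier through their Multi-Class Scoring Disagreement (MCSD). The new algorithms they train optimize other quantities: the KL and CE surrogates of McDalNets, and the discrimination loss of SymmNets. In this paper, we determine how far the adaptation bound extends to these three objectives, for fixed features and an optimal adversary. For SymmNets with affine heads, suppose that the task head and a head labeling the target are normalized and separate the source with margin $\gamma$. A discrimination advantage $\delta$ then gives target error at most $40\sqrt{\delta/\gamma}$, in every dimension and for every number $K$ of classes. For each fixed $K$ and small $\gamma$, planar examples attain the order $\min\{1,\sqrt{\delta/\gamma}\}$. For the KL surrogate over convex hypothesis spaces, we prove a linear adaptation bound and show that its best constant is $1/\log(24-16\sqrt2)$. For the CE surrogate over convex spaces, log losses and divergence at most $\varepsilon$ give worst-case error $\min\{1,(2+o(1))\varepsilon\Lambda/\log\Lambda\}$ as $\Lambda=\log(K/\varepsilon)\to\infty$. Convexity cannot be dropped: with binary $k$-sparse task heads and $(2k-1)$-sparse auxiliary heads, both surrogate divergences can vanish while the source and ideal joint losses approach zero and the target error approaches one.

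## 1 Introduction

Unsupervised domain adaptation (UDA) seeks a classifier for an unlabeled target distribution from a labeled source distribution. Its standard guarantees have three terms: the source loss, a divergence between the domains, and the loss $\lambda$ of an ideal joint hypothesis [2], [3], [4]. Adversarial methods estimate the divergence with auxiliary classifiers and learn features that reduce it.

Zhang *et al.* [1] prove such a bound for the MCSD divergence. MCSD uses a ramp loss, and they report that training with it stagnates. Their McDalNets therefore replace it by the $L_1$ distance, the symmetrized Kullback–Leibler divergence (KL), or the symmetrized cross-entropy (CE) of two softmax outputs. Their SymmNets, which perform best in their comparison, let two task heads jointly discriminate the domains.

The $L_1$ surrogate, taken from [5], is a metric, so the argument of [3] covers it. That argument does not cover the other three objectives. For example, two binary heads with logits $0$ and $N$ for the correct class have log losses at most $\log2$, but their KL surrogate grows like $N/4$. For SymmNets, Proposition 5 of [1] concerns only the current pair of heads, whereas the adaptation bound needs a supremum over all pairs. We ask what these three objectives guarantee, and answer with upper bounds and examples that attain them.

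### 1.1 Relations with Existing Works

#### 1.1.1 Domain Adaptation Theories

The classical bounds [2], [3] use a triangle inequality for the loss, as do later ones [8], [10], [11]. The margin bounds [1], [4] prove substitutes for ramp losses. Nguyen *et al.* [9] treat the log loss using the KL divergence between feature distributions, which differs from the disagreement of two heads. The lower bounds of [14], [15] show that aligned marginals do not suffice when $\lambda$ is uncontrolled. Our lower bounds account for $\lambda$, so they measure what the objective itself loses.

#### 1.1.2 Analyses of Adversarial Surrogates

SymmNets originate in [6]. The related $2K$-way discriminator of [7] and the surrogate game of [4] are analyzed there for unrestricted adversaries. Rosenfeld and Garg [12] design a loss for maximizing zero-one disagreement, and Marchant *et al.* [13] study the Bayes consistency of such losses. We instead bound the target error by the surrogate's own optimal value over a restricted space. We know of no earlier bounds of this kind for the three objectives above.

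Several ingredients are known. The Bhattacharyya distance is a Jensen gap of the log-partition function [16]. Restricted discriminators enforce moment matching [17]. Convexity of the hypothesis space is used with Bregman divergences in weak-to-strong generalization [18]. Aligning log-partition functions across domains is proposed in [19].

### 1.2 Contributions

- For SymmNets with affine heads and a separable source, we find the sharp dependence of the target error on the advantage and the margin, for each fixed $K$ (Theorems 1 and 2). Without a margin assumption, the error can approach one at an arbitrarily accurate equilibrium (Corollary 1).
- Over convex spaces, we find the optimal constant for the KL surrogate (Theorem 3) and the asymptotically exact worst case for the CE surrogate (Theorem 4).
- For binary $k$-sparse task heads, we show that these two surrogates give an adaptation bound exactly when the auxiliary heads may use at least $2k$ coordinates (Theorem 5).

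## 2 A Theory of Surrogate Objectives

We state the results in this section and prove them in the appendices.

### 2.1 Learning Setup

Let $P$ and $Q$ be the source and target distributions on $\mathcal X\times\{1,\dots,K\}$, where $\mathcal X$ is the feature space and $K\ge2$. A *head* is a measurable map $f:\mathcal X\to\mathbb R^K$ that is bounded on the supports of $P$ and $Q$. It predicts $h_f=\arg\max_kf_k$, with ties going to the smallest index. Its target error is $\mathcal E_Q(h_f)=Q(h_f(x)\ne y)$.

Logarithms are natural. Put $A(z)=\log\sum_ke^{z_k}$, let $\phi=\nabla A$ be the softmax, and let $H(z)$ be the entropy of $\phi(z)$. The log loss is $\ell(z,y)=A(z)-z_y$, with means $\mathcal L_P$ and $\mathcal L_Q$. We write
$$\mathrm{sp}(u)=\log(1+e^u),\qquad \sigma=\mathrm{sp}',\qquad \Delta=\mathbb E_Q-\mathbb E_P .$$

The task head $f$ and a comparison head $f^*$ belong to a space $\mathcal F$. We set
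$$\lambda=\mathcal L_P(f^*)+\mathcal L_Q(f^*),\qquad f_{(t)}=(1-t)f+tf^*\quad(0\le t\le1).$$
Our upper bounds in terms of $\lambda$ hold for every admissible $f^*$. Our lower bounds only become stronger if $\lambda$ is minimized over $f^*$.

### 2.2 The Adaptation Bound of SymmNets and Its Optimality

SymmNets apply one softmax to the $2K$ scores of two heads $f^s,f^t$. The log-odds of the target half are $D=A(f^t)-A(f^s)$. In the closed set setting, the classifier objective in equation (38) of [1] equals
$$S(f^s,f^t)=2\mathcal L_P(f^s)+\mathcal L_P(f^t)+\mathbb E_P\,\mathrm{sp}(D)+\mathbb E_Q\,\mathrm{sp}(-D).\tag{1}$$
Its last two terms can be written as
$$2\log2-\tfrac12\Delta D+(\mathbb E_P+\mathbb E_Q)\log\cosh(D/2).\tag{2}$$

**Definition 1 (Discrimination advantage).** We put $d_{\rm Symm}=2\log2-\inf S(f^s,f^t)$, where the infimum is over all pairs of affine heads, with no constraint on their weights or biases.

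In this subsection, $\mathcal X$ is the unit ball of $\mathbb R^n$. An affine head is *normalized* if all its scores lie in $[-1,1]$ on $\mathcal X$. It *separates $P$ with margin $\gamma>0$* if $f_y(x)-f_k(x)\ge\gamma$ for all $k\neq y$, $P$-almost surely. In that case $S(Tf,Tf)\to2\log2$ as $T\to\infty$, so $d_{\rm Symm}\ge0$.

**Theorem 1.** *Let $f,f^*$ be normalized affine heads that separate $P$ with margin $\gamma$. For all $K$, $n$, and $Q$,*
$$\mathcal E_Q(h_f)\le\mathcal E_Q(h_{f^*})+40\sqrt{d_{\rm Symm}/\gamma}.$$

No target margin is needed. The proof splits the target points where $f$ and $f^*$ disagree. Where their scores differ by more than about $\sqrt\gamma$, the disagreement shifts the class-wise feature means. Elsewhere, many intermediate heads $f_{(t)}$ are nearly tied, so a change of biases shifts the class proportions. The discriminator detects both effects. The next theorem shows that it can do no better.

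**Theorem 2.** *The following instances exist with $n=2$. In each, $f$ and $f^*$ are normalized affine heads that separate $P$ with margin $\gamma$, the head $f^*$ also separates $Q$ with margin $\gamma$, and the two domains have the same class proportions.*

*(a) For every $K\ge2$ there is $c_K>0$ such that, for all $0<\gamma\le c_K$ and $\delta>0$, some instance has*
$$d_{\rm Symm}\le\delta,\qquad \mathcal E_Q(h_f)\ge c_K\min\{1,\sqrt{\delta/\gamma}\}.$$

*(b) For $K=2$ and every $\eta\in(0,1)$, some instance, with some $\gamma>0$, has $d_{\rm Symm}\le\eta$ and $\mathcal E_Q(h_f)=1-\eta$.*

The upper bound also has a version for sources that are not separable.

**Proposition 1.** *Let $f,f^*$ be affine heads with scores in $[-B,B]$ on $\mathcal X$, and put $\tau=\max\{d_{\rm Symm},0\}+\mathcal L_P(f)+\mathcal L_P(f^*)$. Then $\mathcal E_Q(h_f)\le2\mathcal L_Q(f^*)+C\sqrt{B\tau}$ for an absolute constant $C$.*

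### 2.3 The KL and CE Surrogates over Convex Spaces

As functions of two score vectors, the surrogates (25) and (26) of [1] are
$$\mathrm{KL}(z,z')=\tfrac12\langle\phi(z)-\phi(z'),z-z'\rangle,\qquad \mathrm{CE}(z,z')=\mathrm{KL}(z,z')+\tfrac12\big(H(z)+H(z')\big).$$

**Definition 2 (Surrogate divergences).** For a space $\mathcal G$ of auxiliary heads,
$$d_{\rm KL}=\sup_{f',f''\in\mathcal G}\Delta\,\mathrm{KL}(f',f''),\qquad d_{\rm CE}=\sup_{f',f''\in\mathcal G}\Delta\,\mathrm{CE}(f',f'').$$

In [1], $\mathcal G=\mathcal F$ and the scores sum to zero. Centering the scores changes none of the quantities in this subsection, so we omit that constraint. A *segment instance* is one in which $f,f^*$ are linear heads and $\mathcal G=\mathcal F=\{f_{(t)}:0\le t\le1\}$.

**Theorem 3.** *Let $C^*=1/\log(24-16\sqrt2)\approx3.158$.*

*(a) If $\mathcal G$ contains every $f_{(t)}$, as it does when $\mathcal G=\mathcal F$ is convex, then*
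$$\mathcal E_Q(h_f)\le C^*\big(\mathcal L_P(f)+2d_{\rm KL}+\lambda\big).$$

*(b) For every $0<C<C^*$, some binary segment instance has $d_{\rm KL}=0$ and $\mathcal E_Q(h_f)>C(\mathcal L_P(f)+\lambda)$.*

*(c) For every $0\le\zeta<2$, some binary segment instance has $\mathcal E_Q(h_f)>C^*(\mathcal L_P(f)+\zeta d_{\rm KL}+\lambda)$.*

The bound does not depend on $K$ or on the size of the scores. No weight on the divergence improves its constant, and $2$ is the smallest weight that achieves it. For CE, no constant works over all convex spaces, because entropy on the source can hide disagreement on the target.

**Theorem 4.** *Let $0<\varepsilon\le1$, and suppose that $\Lambda=\log(K/\varepsilon)$ is sufficiently large. Below, $o(1)$ depends only on $\Lambda$ and vanishes as $\Lambda\to\infty$.*

*(a) If $\mathcal G$ contains every $f_{(t)}$, $\mathcal L_P(f)+\lambda\le\varepsilon$, and $d_{\rm CE}\le\delta$ with $\delta\ge0$, then*
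$$\mathcal E_Q(h_f)\le(1+o(1))\frac{2\Lambda\varepsilon+4\delta}{\log\Lambda}.$$

*(b) Some $K$-class segment instance has $\mathcal L_P(f)+\lambda\le\varepsilon$, $d_{\rm CE}\le0$, and*
$$\mathcal E_Q(h_f)\ge\min\Big\{1,(2-o(1))\frac{\Lambda\varepsilon}{\log\Lambda}\Big\}.$$

### 2.4 The Failure of Both Surrogates without Convexity

The MCSD bound [1, Theorem 1] holds for every hypothesis space. The surrogates lose this property. Let $\mathcal F_r$ consist of the binary heads $\frac12(-a,a)$, where $a$ is an affine function of at most $r$ feature coordinates.

**Theorem 5.** *Let $k\ge1$, $\mathcal F=\mathcal F_k$, and $\mathcal G=\mathcal F_r$.*

*(a) If $r\ge2k$, then $\mathcal E_Q(h_f)\le C^*(4\mathcal L_P(f)+2d+4\lambda)$ for both $d=d_{\rm KL}$ and $d=d_{\rm CE}$.*

*(b) If $r\le2k-1$, then for every $\eta>0$ there are finitely supported $P,Q$ with features in $\mathbb R^{2k}$, and $f,f^*\in\mathcal F_k$, such that $\mathcal L_P(f)+\lambda\le\eta$, $\mathcal E_Q(h_f)\ge1-\eta$, and*
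$$\Delta\,\mathrm{KL}(f',f'')=\Delta\,\mathrm{CE}(f',f'')=0\qquad\text{for all }f',f''\in\mathcal G.$$

Part (b) includes $\mathcal G=\mathcal F$. It also shows that an absolute value in Definition 2 would not help.

## 3 Connecting Theory with Algorithms

The feature extractor of SymmNets minimizes two confusion losses, equations (35) and (36) of [1]. With $p$ the softmax of the $2K$ scores, these are
$$-\tfrac12\mathbb E_P\log(p_yp_{y+K}),\qquad-\tfrac12\mathbb E_Q\sum_{k=1}^K(p_{k+K}\log p_k+p_k\log p_{k+K}).$$
Both players can be nearly optimal while adaptation fails.

**Corollary 1.** *For every $\eta\in(0,1)$ there are a binary planar instance and affine heads $f^s=f^t$ with target error $1-\eta$ such that:*

- *$S$ is within $\eta$ of its infimum over affine heads;*
- *each confusion loss is within $\eta$ of its infimum over all features and heads;*
- *one affine head separates both domains.*

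*For every ramp width, the MCSD divergence of this instance over sum-to-zero affine heads is at least $1-\eta$.*

Thus the divergence of [1] detects a failure that the SymmNets objective misses.

The next proposition has three parts. The first covers auxiliary heads that are also trained on source labels, as in the experiments of [1]. The other two strengthen the adversary, removing the logarithmic factor of Theorem 4 and the margin assumption of Theorem 1.

**Proposition 2.** *Assume that $\mathcal G$ contains every $f_{(t)}$ in (a) and (c), and every $2f_{(t)}$ in (b).*

*(a) With $\tilde d=\sup_{f',f''\in\mathcal G}[\Delta\,\mathrm{KL}(f',f'')-\mathcal L_P(f')-\mathcal L_P(f'')]$, we have $\mathcal E_Q(h_f)\le C^*(3\mathcal L_P(f)+2\tilde d+3\lambda)$.*

*(b) We have $\mathcal E_Q(h_f)\le C^*(4\mathcal L_P(f)+2d_{\rm CE}+4\lambda)$.*

*(c) Delete the $\log\cosh$ term in (2), and let $d_{\rm lin}$ be the resulting advantage over $\mathcal G$. Then $\mathcal E_Q(h_f)\le C^*(7\mathcal L_P(f)+4d_{\rm lin}+7\lambda)$.*

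These divergences can be infinite when $\mathcal G$ is unbounded, so the bounds are mainly useful for norm-constrained auxiliary heads.

## 4 Conclusion

We have shown that the adaptation bound of [1] extends to its trained objectives at different costs. SymmNets with affine heads lose a square root and a margin factor. Over convex spaces, KL loses only a constant, while CE loses a factor $\Lambda/\log\Lambda$. Without convexity, KL and CE may give no guarantee.

Our results concern the adversary's global optimum and do not address training dynamics or sampling error. We have not determined how $c_K$ depends on $K$. The lower bounds of Theorems 3 and 4 use segments, so particular convex spaces may allow better bounds.

## Appendix A: Proofs of Theorem 1 and Proposition 1

We use the elementary bounds
$$1-\phi_y(z)\le\ell(z,y),\qquad\ell(z+w,y)\le e^{2\|w\|_\infty}\ell(z,y).\tag{3}$$
The second follows from $\log(1+cx)\le c\log(1+x)$ for $c\ge1$ and $x\ge 0$.

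**Lemma A.1.** *For an affine head $g$, a normalized affine head $v$, and $\eta>0$,*
$$|\Delta\langle\phi(g),v\rangle|\le\frac{2d_{\rm Symm}+2(2+e^{2\eta})\mathcal L_P(g)}{\eta}+\eta.$$

*Proof.* Take $(f^s,f^t)=(g,g+\eta v)$. Then $|D|\le\eta$ and $\log\cosh(D/2)\le\eta^2/8$. Since $S\ge2\log2-d_{\rm Symm}$, equations (1)–(3) give
$$\Delta D\le2d_{\rm Symm}+2(2+e^{2\eta})\mathcal L_P(g)+\eta^2/2.$$
The second derivative of $A$ in direction $v$ is a variance of numbers in $[-1,1]$. Hence $0\le D-\eta\langle\phi(g),v\rangle\le\eta^2/2$. This proves the upper estimate, and replacing $v$ by $-v$ proves the lower one. ∎

*Proof of Theorem 1.* Let $\pi_g(x)$ be the uniform distribution on the maximizers of $g(x)$. If $g$ separates $P$ with positive margin, apply Lemma A.1 to $Tg$, let $T\to\infty$, and optimize $\eta$. This gives $|\mathbb E_Q\langle\pi_g,v\rangle-\mathbb E_Pv_y|\le2\sqrt{2d_{\rm Symm}}$. For any two such heads,
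$$\mathbb E_Q\langle\pi_g-\pi_{g'},v\rangle\le\kappa:=4\sqrt{2d_{\rm Symm}}.\tag{4}$$
Also $\langle\pi_g-\pi_{g'},g-g'\rangle\ge0$ pointwise, since $\pi_g$ is a subgradient of the maximum.

*Step 1: large disagreements are rare.* Put $J=\langle\pi_{f^*}-\pi_f,f^*-f\rangle\ge0$. Taking $v=(f^*-f)/2$ in (4) gives $\mathbb E_QJ\le2\kappa$. Thus $Q(J>\sqrt\gamma)\le2\kappa/\sqrt\gamma$.

*Step 2: near ties are rare.* Let $M(t)$ be the largest score of $f_{(t)}(x)$. Let $N_t$ be the set of $x$ at which two classes score more than $M(t)-\gamma/2$. For $\xi\in\{\pm1\}^K$, both heads $g_\pm=f_{(t)}\pm\gamma\xi/4$ separate $P$ with margin $\gamma/2$.

Suppose that $x\in N_t$ and its two classes receive opposite signs. Then every maximizer of $g_+$ has sign $+1$, and every maximizer of $g_-$ has sign $-1$. So the nonnegative quantity $\langle\pi_{g_+}-\pi_{g_-},\xi\rangle$ equals $2$. Averaging (4) with $v=\xi$ over uniform $\xi$ gives $Q(N_t)\le\kappa$ for every $t$.

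*Step 3: small disagreements cause near ties.* Let $U$ be the set of $x\notin N_0\cup N_1$ with $h_f(x)\ne h_{f^*}(x)$ and $J(x)\le\sqrt\gamma$. For $x\in U$, the function $M$ is convex and piecewise linear, and $M'(1)-M'(0)=J>0$. It therefore has a kink $t_0\in(0,1)$.

The two classes meeting at this kink have slopes in $[M'(0),M'(1)]$, so their scores stay within $J|t-t_0|$ of $M(t)$. Hence $x\in N_t$ whenever $|t-t_0|<\sqrt\gamma/2$. As $\gamma\le2$, these $t\in[0,1]$ have measure at least $\sqrt\gamma/2$. Step 2 and Fubini's theorem give $Q(U)\le2\kappa/\sqrt\gamma$.

Altogether, $Q(h_f\ne h_{f^*})\le2\kappa+4\kappa/\sqrt\gamma\le40\sqrt{d_{\rm Symm}/\gamma}$. ∎

*Proof of Proposition 1.* Here $C$ denotes absolute constants. By convexity and (3), all heads $f_{(t)}$ and $f_{(t)}+\xi$, with $\xi\in\{\pm1\}^K$, have source loss at most $e^2\tau$. For two such heads and a normalized $v$,
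$$\mathbb E_Q\langle\phi(g)-\phi(g'),v\rangle\le C\sqrt\tau.\tag{5}$$
This is trivial for $\tau>1$. Otherwise it follows from Lemma A.1 with $\eta=\sqrt\tau$ and from $|\mathbb E_P\langle\phi(g),v\rangle-\mathbb E_Pv_y|\le2\mathcal L_P(g)$.

Put $p=\phi(f_{(t)})$, $w=f^*-f$, and
$$V_t=\tfrac12\sum_{k,l}p_kp_l(w_k-w_l)^2,\qquad I_t=\sum_{k\ne l}p_kp_l.$$
Since $\int_0^1V_t\,dt=\langle\phi(f^*)-\phi(f),w\rangle$, inequality (5) gives $\mathbb E_Q\int_0^1 V_t\,dt\le CB\sqrt\tau$.

For $s\in[0,1]$, we have $\phi(f_{(t)}+s\xi)\ge e^{-2}p$ coordinatewise. The same integral formula, in direction $\xi$, therefore yields
$$\mathbb E_\xi\langle\phi(f_{(t)}+\xi)-p,\xi\rangle\ge e^{-4}I_t.$$
So $\mathbb E_QI_t\le C\sqrt\tau$ by (5). Next,
$$\|dp/dt\|_1\le\sum_{k\ne l}p_kp_l|w_k-w_l|\le\sqrt{2V_tI_t}.$$
The Cauchy–Schwarz inequality gives $\mathbb E_Q\|\phi(f)-\phi(f^*)\|_1\le C\sqrt{B\tau}$. Finally, $h_f(x)\ne y$ implies
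$$1\le2(1-\phi_y(f))\le2\ell(f^*,y)+\|\phi(f)-\phi(f^*)\|_1 .$$
Taking expectations under $Q$ finishes the proof. ∎

## Appendix B: Proofs of Theorem 2 and Corollary 1

We construct the instance first and normalize it afterwards. Write $x=(u,v)$, put $u_k=2k-3$, and fix $0<m\le1/8$. Define three labeled distributions.

- $R$ is uniform on $3K$ *anchors*. Those of class $k$ are $(u_k,\pm\frac14)$ and $(u_k+\frac14,0)$.
- $P_0$ is uniform on $(-m^2,0)$, labeled $1$, and $(m^2,0)$, labeled $2$.
- Under $Q_0$, $u$ is uniform on $[-m,m]$ and $v$ is independently uniform on $\{\pm2m\}$. The label is $2$ if $v>0$ and $1$ otherwise.

For $0<\theta<1$, let
$$P=(1-\theta)R+\theta P_0,\qquad Q=(1-\theta)R+\theta Q_0,$$
$$f_k=u_k(u-v)-u_k^2/2,\qquad f^*_k=u_k(u+v)-u_k^2/2.$$
The two heads select the $u_k$ nearest to $u-v$ and to $u+v$, respectively. Both have margin at least $3/2$ on $R$ and $2m^2$ on $P_0$. On $Q_0$, the head $f^*$ has margin at least $2m$, and $f$ is wrong without ties. Thus $\mathcal E_Q(h_f)=\theta$. The class proportions of $P$ and $Q$ agree.

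**Lemma B.1.** *For every $K$ and $\omega\in(0,1)$ there is $C_0$ with the following property. Suppose that $m\le1/C_0$ and $\theta\le1-\omega$, and, if $K\ge3$, that $\theta\le1/C_0$. Then $d_{\rm Symm}\le C_0\theta^2m^2$.*

*Proof.* Constants $C$ depend only on $K$ and $\omega$. It suffices to consider affine heads with $S(f^s,f^t)\le2\log2$. Put $g=f^t-f^s$, and let $r$ be the maximum of $|g_y(x)|$ over the labeled anchors.

*Step 1: reduction to class proportions.* Dropping terms from the $2K$-way partition function gives
$$\ell(f^s,y)+\mathrm{sp}(D)\ge\mathrm{sp}(g_y),\qquad\ell(f^t,y)+\mathrm{sp}(-D)\ge\mathrm{sp}(-g_y).$$
Since $e^{-D}=\sum_k\phi_k(f^t)e^{-g_k}$, concavity of the logarithm also gives
$$\mathrm{sp}(-D)\ge\sum_k\phi_k(f^t)\,\mathrm{sp}(-g_k).$$
Use the first inequality on $P$, the second on $R$, and the third on $Q_0$. We obtain
$$S\ge\mathcal L_P(f^s)+(1-\theta)\,\mathbb E_R[\mathrm{sp}(g_y)+\mathrm{sp}(-g_y)]+\theta\,\Xi,$$
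where
$$\Xi=\mathbb E_{P_0}\mathrm{sp}(g_y)+\mathbb E_{Q_0}\sum_k\phi_k(f^t)\,\mathrm{sp}(-g_k)\ge0.$$

Now $\mathrm{sp}(z)+\mathrm{sp}(-z)=2\log2+2\log\cosh(z/2)\ge|z|$. Hence $r\le C$, and the $R$-term is at least $2(1-\theta)\log2+r^2/C$. The anchors of each class are affinely independent, so all coefficients of $g$ have modulus at most $Cr$.

Let $\pi=(\frac12,\frac12,0,\dots,0)$ and $\bar\pi=\mathbb E_{Q_0}\phi(f^t)$. Replacing $g(x)$ by $g(0)$ changes $\Xi$ by at most $Crm$. Then replacing $\bar\pi$ by $\pi$ changes it by at most $Cr\|\bar\pi-\pi\|_1$, because $|\mathrm{sp}(-g_k(0))-\log2|\le Cr$. The resulting expression is at least $2\log2$. Therefore
$$S-2\log2\ge\mathcal L_P(f^s)+r^2/C-C\theta r\big(m+\|\bar\pi-\pi\|_1\big).\tag{6}$$

*Step 2: classes 1 and 2 are balanced.* Using $\mathrm{sp}(D)+\mathrm{sp}(-D)\ge2\log2$ on $R$ in (1), we get
$$2\mathcal L_{P_0}(f^s)+\mathcal L_{P_0}(f^t)\le2\log2.$$
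If the second score of a head minus its first is $\alpha u+\beta v+b$, then its loss on $P_0$ is at least
$$\tfrac12\big[\mathrm{sp}(b-\alpha m^2)+\mathrm{sp}(-b-\alpha m^2)\big]\ge\max\big\{\mathrm{sp}(-\alpha m^2),\tfrac12(|b|-\alpha m^2)\big\}.$$
One of our two heads has loss at most $\frac23\log2<\mathrm{sp}(-\frac12)$, so it has $\alpha m^2\ge\frac12$. Their slopes $\alpha$ differ by at most $C$. For small $m$, the coefficients of $f^t$ thus satisfy
$$\alpha m^2\ge\tfrac14,\qquad|b|\le\alpha m^2+4\log2\le13\alpha m^2.$$
Central symmetry gives $\mathbb E_{Q_0}\sigma(\alpha u+\beta v)=\frac12$. Adding $b$ amounts to shifting $u$ by at most $13m^2$, which changes its law by at most $7m$ in total variation. Hence $|\mathbb E_{Q_0}\sigma(f^t_2-f^t_1)-\frac12|\le7m$, and
$$\|\bar\pi-\pi\|_1\le14m+2\sum_{k\ge3}\bar\pi_k.\tag{7}$$

*Step 3: the other classes.* We claim that $\bar\pi_k\le C\mathcal L_P(f^s)$ for $k\ge3$. Let $L$ be the largest loss of $f^t$ at an anchor. Since $g$ is bounded there, (3) gives $L\le C\mathcal L_P(f^s)$. The claim is trivial if $L\ge\log2$.

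Otherwise $f^t$ is strictly correct at every anchor. The affine function $a=f^t_k-f^t_2$ is then positive at $(u_k+\frac14,0)$. On the segment joining the anchors $(1,\pm\frac14)$, it is negative and satisfies $e^a\le e^L-1\le2L$. For $x$ in the support of $Q_0$, the segment from $x$ to $(u_k+\frac14,0)$ crosses that segment at some point $x'$. So $a(x)\le a(x')$, and $\phi_k(f^t(x))\le e^{a(x)}\le2L$. This proves the claim.

Insert (7) in (6). The sum over $k\ge3$ is empty for $K=2$. For $K\ge3$ and small $\theta$, its contribution is absorbed by $\mathcal L_P(f^s)$, since $r\le C$. In both cases
$$S-2\log2\ge r^2/C-C\theta mr\ge-C_0\theta^2m^2.\qquad∎$$

*Proof of Theorem 2.* Rescale the features by $1/(2K)$, which leaves $d_{\rm Symm}$ unchanged, and divide the scores of $f,f^*$ by $8K^2$. The instance is then normalized, with $\gamma=m^2/(4K^2)$. For (a), take $\omega=\frac12$, $m=2K\sqrt\gamma$, and $\theta=\min\{\frac12,\,1/C_0,\,\sqrt{\delta/C_0}/m\}$. For (b), take $\omega=\eta$, $\theta=1-\eta$, and $m$ small. ∎

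*Proof of Corollary 1.* Take $K=2$, $\theta=1-\eta$, and $m$ so small that $d_{\rm Symm}\le\eta/2$. Let $f^s=f^t=Tf$. The objective $S$ and the two confusion losses equal, respectively,
$$2\log2+3\mathcal L_P(Tf),\qquad\log2+\mathcal L_P(Tf),\qquad\tfrac12\log2+\tfrac12\mathbb E_QH(Tf).$$
The terms involving $T$ vanish as $T\to\infty$.

The first confusion loss is always at least $\log2$, since $p_yp_{y+K}\le\frac14$. With $a=\sum_{k\le K}p_k$, the second is pointwise at least
$$-\tfrac12[(1-a)\log a+a\log(1-a)]\ge-\tfrac12\log(2a(1-a))\ge\tfrac12\log2 .$$
This proves near optimality for large $T$.

Finally, for large $T$, the centered heads $Tf$ and $Tf^*$ have zero ramp loss on $P$ and on both domains, respectively. Theorem 1 of [1] bounds the target error by the sum of these losses and the MCSD divergence. That divergence is therefore at least $1-\eta$. ∎

## Appendix C: Proofs of Theorem 3 and Proposition 2

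Fix $(x,y)$ and write $\ell(t)=\ell(f_{(t)}(x),y)$, a nonnegative convex function. For $0<a\le\frac12$, put
$$G_a=\ell(0)-\ell(a)-\ell(1-a)+\ell(1).$$

**Lemma C.1.** *We have $0\le G_a\le\ell(0)+\ell(1)$ and*
$$G_a=\int_0^1\min\{t,1-t,a\}\,\ell''(t)\,dt=\frac2{1-a}\int_0^a\mathrm{KL}(f_{(s)},f_{(s+1-a)})\,ds.\tag{8}$$
*If $h_f(x)\ne y$, there are $u_0\ge0$ and $u_1\in\mathbb R$ such that $\ell(t)\le\mathrm{sp}((1-t)u_0+tu_1)$, with equality at $t=0,1$.*

*Proof.* The first equality in (8) is integration by parts. Since $\ell'(t)=\langle\phi(f_{(t)})-e_y,f^*-f\rangle$,
$$\mathrm{KL}(f_{(s)},f_{(t)})=\tfrac12(t-s)\big(\ell'(t)-\ell'(s)\big),\tag{9}$$
which gives the second. The bounds on $G_a$ follow from $\ell''\ge0$ and $\ell\ge0$. Finally, $\ell(t)=\mathrm{sp}(u(t))$, where $u(t)=\log\sum_{k\ne y}\exp(f_{(t),k}-f_{(t),y})$ is convex. If $h_f(x)\neq y$, then $u(0)\ge0$. ∎

**Lemma C.2.** *For all heads $f,f^*$, we have $\mathcal E_Q(h_f)\le C^*(\mathcal L_P(f)+\lambda+\Delta G_{1/2})$.*

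*Proof.* Suppose that $h_f(x)\ne y$, and put $\alpha=e^{u_0/2}\ge1$ and $\beta=e^{u_1/2}$. By Lemma C.1,
$$\exp\big(G_{1/2}+\ell(1)\big)\ge\frac{(1+\alpha^2)(1+\beta^2)^2}{(1+\alpha\beta)^2}.$$
If $\beta\ge1$, this is at least $1+\beta^2\ge2$ by Cauchy–Schwarz. If $\beta<1$, it increases in $\alpha\ge1$, because its logarithmic derivative has the sign of $\alpha-\beta$. It is then at least
$$2\Big(\frac{1+\beta^2}{1+\beta}\Big)^2=2\Big(1+\beta+\frac2{1+\beta}-2\Big)^2\ge24-16\sqrt2,$$
with equality at $\alpha=1$, $\beta=\sqrt2-1$. Hence $\mathcal E_Q(h_f)\le C^*(\mathbb E_QG_{1/2}+\mathcal L_Q(f^*))$. It remains to use $\mathbb E_PG_{1/2}\le\mathcal L_P(f)+\mathcal L_P(f^*)$. ∎

*Proof of Theorem 3.* Equation (8) gives $\Delta G_{1/2}\le2d_{\rm KL}$, so (a) follows from Lemma C.2.

For the lower bounds, take features $(z_0,z_1)\in\mathbb R^2$, label $2$, and heads $f_{(t)}=\frac12(-z_t,z_t)$ with $z_t=(1-t)z_0+tz_1$. Then $\ell(t)=\mathrm{sp}(-z_t)$. We claim that for every continuous $q\ge0$ on $[0,1]$ and $\eta>0$, some source satisfies
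$$\mathbb E_P\ell''\ge q\ \text{ on }[0,1],\qquad\mathcal L_P(f)+\mathcal L_P(f^*)\le\int_0^1\min\{t,1-t\}\,q(t)\,dt+\eta.\tag{10}$$

Extend $q+\eta$ to a continuous, compactly supported $\tilde q\ge0$ on $\mathbb R$. To each $\theta\in\mathbb R$ assign the point with $z_t=N(t-\theta)$ if $\theta\le\frac12$, and $z_t=N(\theta-t)$ otherwise. Give these points mass $\tilde q(\theta)\,d\theta/N$, and put the remaining mass at $(N,N)$. As $N\to\infty$,
$$\mathbb E_P\ell''(t)=\int\tilde q(\theta)\,N\sigma'(N(t-\theta))\,d\theta\longrightarrow q(t)+\eta$$
uniformly on $[0,1]$. The sum of the two losses tends to $\int_0^1\min\{\theta,1-\theta\}\tilde q(\theta)\,d\theta$. This proves (10).

Let $Q$ be the point mass at $(0,-2\log(\sqrt2-1))$, and let $q_0>0$ be its function $\ell''$. Then $\mathcal E_Q(h_f)=1$. The equality case of Lemma C.2 gives
$$\int_0^1\min\{t,1-t\}\,q_0(t)\,dt+\mathcal L_Q(f^*)=1/C^*.$$

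For (b), take $q=q_0$ in (10). By (9), $d_{\rm KL}=0$, while $\mathcal L_P(f)+\lambda\le1/C^*+\eta$ with $\eta$ arbitrarily small.

For (c), choose $0<w<(2-\zeta)/8$ and a continuous probability density $b$ supported in $[\frac12-w,\frac12+w]$. Take $q=q_0+8d(1-b)$, with $d>0$ so small that $q\ge0$. For $s<t$, equation (9) gives
$$\Delta\,\mathrm{KL}(f_{(s)},f_{(t)})\le4d\,(t-s)\big(1-(t-s)\big)\le d.$$
By (10), $\mathcal L_P(f)+\lambda\le1/C^*+8d(\frac14-\frac12+w)+\eta$. Thus, for small $\eta$,
$$\mathcal L_P(f)+\zeta d_{\rm KL}+\lambda\le1/C^*-(2-\zeta-8w)d+\eta<1/C^*.\qquad∎$$

*Proof of Proposition 2.* Put $L=\mathcal L_P(f)+\mathcal L_P(f^*)$. Convexity bounds both $\int_0^1\mathcal L_P(f_{(t)})\,dt$ and $\mathcal L_P(f_{(1/2)})$ by $L/2$. In each case we bound $\Delta G_{1/2}$ and apply Lemma C.2.

(a) Equation (8) gives $\Delta G_{1/2}\le2\tilde d+2L$.

(b) We have $\ell(2z,y)\le2\ell(z,y)$. Jensen's inequality gives
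$$H(2z)\le2\log\sum_k\sqrt{\phi_k(2z)}=2A(z)-A(2z)\le2\ell(z,y).$$
For the pair $2f,2f^*$, equation (8) therefore gives
$$\Delta G_{1/2}\le2d_{\rm CE}+2\int_0^1\mathbb E_PH(2f_{(t)})\,dt\le2d_{\rm CE}+2L.$$
Apply Lemma C.2 to this pair, noting that $h_{2f}=h_f$.

(c) We have $G_{1/2}=[A(f)-A(f_{(1/2)})]+[A(f^*)-A(f_{(1/2)})]$. Each bracket is a domain logit $D$ with $f^s=f_{(1/2)}$. The definition of $d_{\rm lin}$ gives $\Delta G_{1/2}\le4d_{\rm lin}+8\mathcal L_P(f_{(1/2)})+2L\le4d_{\rm lin}+6L$. ∎

## Appendix D: Proof of Theorem 4

*Proof of (a).* With $q=1-\phi_y(z)$, Fano's inequality gives
$$H(z)\le q\log(eK/q)=q\Lambda+q\log(e\varepsilon/q)\le\Lambda\ell(z,y)+\varepsilon.$$
Take $a=\Lambda^{-1/2}$ and $\Gamma=\frac{1-a}{2a}G_a$. By (8), $\Gamma$ is the average of $\mathrm{KL}(f_{(s)},f_{(s+1-a)})$ over $s\in[0,a]$. The average of $\ell(s)+\ell(s+1-a)$ is at most $\ell(0)+\ell(1)$, by convexity. Using $\mathrm{KL}\le\mathrm{CE}$ on $Q$ and the entropy bound on $P$, we obtain
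$$\mathbb E_Q\Gamma\le\delta+\varepsilon+\tfrac12(\Lambda+\sqrt\Lambda)\big(\mathcal L_P(f)+\mathcal L_P(f^*)\big).$$
Hence
$$\mathbb E_Q\big[\Gamma+\tfrac12\Lambda\ell(1)\big]\le\delta+\big(\tfrac12+o(1)\big)\Lambda\varepsilon.$$

The integrand is nonnegative. It suffices to show that it is at least $(\frac14-o(1))\log\Lambda$ when $h_f(x)\ne y$. This is clear if $\ell(1)\ge(\log\Lambda)/\Lambda$. Otherwise Lemma C.1 applies with $u_0\ge0$ and $u_1\le-\mu$, where $\mu=\log(\Lambda/(2\log\Lambda))$.

Replacing $\ell$ by its upper bound in that lemma can only decrease $G_a$. A change of variables in (8) then gives
$$\Gamma\ge\frac{1-a}2\int_{u_1}^{u_0}\min\Big\{\frac{u_0-z}a,\frac{z-u_1}a,u_0-u_1\Big\}\sigma'(z)\,dz.$$
On $[-(1-a)\mu,-a\mu]$, the minimum is at least $\mu$. Since $a\mu\to0$ and $\mu\to\infty$,
$$\Gamma\ge\tfrac12(1-a)\mu\big[\sigma(-a\mu)-\sigma(-(1-a)\mu)\big]=\big(\tfrac14-o(1)\big)\log\Lambda.\qquad∎$$

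*Proof of (b).* Take features $(z,z')\in\mathbb R^K\times\mathbb R^K$, with $f=z$ and $f^*=z'$. Put
$$\mu=\log\Lambda,\quad\varepsilon'=\min\{\varepsilon,\Lambda^{-1/2}\},\quad q=\tfrac12(1-\mu^{-1/2})\varepsilon',\quad\theta=\min\Big\{1,\frac{q\Lambda}{\mu/4+1}\Big\}.$$

The source is one point with label $1$, $z=z'$, and $\phi(z)=(1-q,\frac q{K-1},\dots,\frac q{K-1})$. Every pair of heads in the segment has source CE equal to $H(z)\ge q\log((K-1)/q)\ge q\Lambda$.

The target has mass $\theta$ at $z=(0,0,-N,\dots,-N)$, $z'=(0,\mu,-N,\dots,-N)$, with label $2$. Its remaining mass is at $z=z'=(N,0,\dots,0)$, with label $1$. Thus $\mathcal E_Q(h_f)=\theta$.

Let $N\to\infty$. Uniformly over pairs in the segment, the target CE converges to a value at most $\theta(\mu/4+\log2)<q\Lambda$. Moreover, $\mathcal L_P(f)+\lambda$ converges to a value at most
$$-2\log(1-q)+\theta e^{-\mu}\le\varepsilon'\big(1-\mu^{-1/2}+\Lambda^{-1/2}+2/\mu\big)<\varepsilon.$$
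So both constraints hold for some finite $N$. If $\varepsilon'=\varepsilon$, then $\theta$ has the claimed size. Otherwise $\theta=1$ for large $\Lambda$. ∎

## Appendix E: Proof of Theorem 5

Part (a) follows from Theorem 3(a) and Proposition 2(b), since $\mathcal F_{2k}$ contains all $f_{(t)}$ and $2f_{(t)}$.

For (b), consider two binary heads with logits $a,b$. We have
$$2\,\mathrm{KL}=a\sigma(a)+b\sigma(b)-b\sigma(a)-a\sigma(b),$$
and CE adds a function of $a$ and a function of $b$. On $\mathbb R^{2k}$, each logit of a head in $\mathcal F_{2k-1}$ omits some coordinate. Every term is therefore affine in one coordinate when the others are held fixed. Call such a function *flat*. We construct $P$ and $Q$ that agree on all flat functions. Below, $\|\cdot\|$ denotes total variation mass, and $s(x)=x_1+\dots+x_k$.

**Lemma E.1.** *There is $C_k$ such that, for every $0<\epsilon<1$, some finitely supported signed measure $\nu$ on $\mathbb Z^k$ annihilates all flat functions and has the form $\nu=\mu_+-\mu_-+\rho$. Here $\mu_\pm$ are finitely supported probability measures on $\{s=\pm1\}$, $\|\rho\|\le\epsilon$, and $\int|s|\,d|\rho|\le C_k$.*

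*Proof.* Identify measures with their Laurent generating polynomials. Let $l_1,\dots,l_{2k}$ be the Lagrange basis for the nodes $1,\dots,2k$. For a large integer $T$, put
$$c_j=l_j(1/T)-l_j(-1/T)=O_k(1/T),\qquad W(z)=z-z^{-1}-\sum_{j=1}^{2k}c_jz^{jT}.$$
By interpolation, the measure $W$ annihilates polynomials of degree less than $2k$. Hence $W=(z-1)^{2k}V(z)$ for a Laurent polynomial $V$.

Let $U$ be the uniform measure on the integer points with $s(x)=0$ and $|x_2|,\dots,|x_k|\le N$. Define
$$\nu=U\cdot V(z_1)\prod_{i=1}^k(z_i-1)^2.$$
The factor $(z_i-1)^2$ is a second difference in coordinate $i$, so $\nu$ annihilates flat functions.

The polynomial $\prod_i(z_i-1)^2-(z_1-1)^{2k}$ lies in the ideal generated by the $z_i-z_1$, and $\|(z_i-z_1)U\|\le2/(2N+1)$. Thus $\|\nu-U\cdot W(z_1)\|\to0$ as $N\to\infty$ with $T$ fixed. On both supports, $|s|$ is bounded independently of $N$.

Take $\mu_\pm=z_1^{\pm1}U$. The remaining part of $U\cdot W(z_1)$ has mass $O_k(1/T)$, and its absolute first moment in $s$ is at most $\sum_j|c_j|\,jT=O_k(1)$. Choosing $T$ and then $N$ large proves the lemma. ∎

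Write points of $\mathbb R^{2k}$ as $(x,x')$, and put $s=s(x)$ and $s'=s(x')$. Expand
$$\tfrac12\,\nu\otimes\nu=P_0-Q_0+\chi,$$
where
$$P_0=\tfrac12(\mu_+\otimes\mu_++\mu_-\otimes\mu_-),\qquad Q_0=\tfrac12(\mu_+\otimes\mu_-+\mu_-\otimes\mu_+).$$
Each term of $\chi$ has one factor of mass at most $\epsilon$. Its other factor has mass at most $1$ and absolute first moment $O_k(1)$. Therefore
$$\|\chi\|\le3\epsilon,\qquad\int\min\{|s|,|s'|\}\,d|\chi|=O_k(\epsilon).$$

Constants are flat, so the positive and negative parts $\chi^\pm$ have equal mass. With $Z=1+\|\chi\|/2$, define the feature marginals
$$P_x=(P_0+\chi^+)/Z,\qquad Q_x=(Q_0+\chi^-)/Z.$$
Their difference is a multiple of $\nu\otimes\nu$, which annihilates flat functions. Hence $\Delta\,\mathrm{KL}=\Delta\,\mathrm{CE}=0$ for every pair in $\mathcal F_{2k-1}$.

Let $f,f^*\in\mathcal F_k$ have logits $Ms$ and $Ms'$. Label the source by the sign of $s+s'$ and the target by the sign of $s'$, with positive sign meaning class $2$.

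At every source point, the two losses sum to at most $2\log2+M\min\{|s|,|s'|\}$. At every target point, the loss of $f^*$ is at most $\log2$. On $P_0$, both losses are at most $e^{-M}$. On $Q_0$, the loss of $f^*$ is at most $e^{-M}$ and $f$ is wrong. Consequently,
$$\mathcal L_P(f)+\lambda\le3e^{-M}+O_k\big((M+1)\epsilon\big),\qquad\mathcal E_Q(h_f)\ge1/Z\ge1-2\epsilon.$$
Choosing $M$ large and then $\epsilon$ small completes the proof. ∎
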